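\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RCD}{\mathrm{RCD}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Tangent geodesics at almost every point]
{Tangent geodesics at almost every point of \\ a collapsed Ricci limit space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that under a lower Ricci curvature bound geodesics can fail to be
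determined by their initial velocity at almost every point. For all
sufficiently large $n$ and all $N>n$ we construct a H\"older continuous
conformal perturbation of the round $n$-sphere which, suitably weighted, is an
$\RCD(K,N)$ space with $K>0$ and a collapsed Ricci limit space, and in which
almost every point emits uncountably many minimizing geodesics with a common
initial velocity. Thus the strong non-branching condition of Ambrosio and
Rajala and the twist condition for the quadratic cost both fail almost
everywhere in this space.
\end{abstract}

\maketitle

\section{Introduction}

The theorems of Brenier \cite{Bre} and McCann \cite{McC} on optimal maps for
the quadratic cost rest on two facts. A Kantorovich potential prescribes, at
almost every point, the velocity with which the mass leaves that point; and a
geodesic is determined by its initial velocity. In the theory of general cost
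functions the second fact becomes the \emph{twist condition}, the injectivity
of $q\mapsto\nabla_xd^2(x,q)$ on the set where this gradient exists, see
\cite[Chapter~10]{Vil}.

Ambrosio and Rajala \cite{AR} carried this scheme over to metric measure
spaces. Their substitute for the second fact is the \emph{strong
non-branching} condition: two constant speed geodesics $\gamma$ and $\gamma'$
with the same starting point and different endpoints, the first one
nonconstant, should satisfy
\begin{equation}\label{eq:snb}
 \liminf_{s\downarrow0}\frac{d(\gamma_s,\gamma'_s)}{d(\gamma_0,\gamma_s)}>0.
\end{equation}
A lower bound on the sectional curvature implies \eqref{eq:snb} by triangle
comparison, and so their theorem applies to Alexandrov spaces, first treated
by Bertrand \cite{Ber}. Another quantitative non-branching condition was used
for the same purpose by Li, Magnabosco and Schultz \cite{LMS}.

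Under a lower bound on the Ricci curvature the theory took a different route.
Gigli, Rajala and Sturm \cite{GRS} obtained optimal maps in $\RCD(K,N)$ spaces
without speaking of initial velocities, and then used these maps to
\emph{define} $\exp(-\nabla\varphi)$ for $c$-concave functions $\varphi$.
Later Deng \cite{Deng} proved that such spaces are non-branching. They need
not be strongly non-branching: Colding and Naber \cite{CN} found non-collapsed
Ricci limit spaces with a point at which the angles between geodesics are not
defined and \eqref{eq:snb} fails. However, a single bad point, or a negligible
set of them, is invisible to the transport of an absolutely continuous
measure, and angles do exist in an almost everywhere sense by the work of
Honda \cite{Hon} and of Han and Mondino \cite{HM}. This leaves the form of the
question which is relevant to optimal transport. Does a lower Ricci bound
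imply \eqref{eq:snb} at \emph{almost every} point? In other words, is there at
almost every point an exponential map which accounts for all the geodesics
issuing from it?

We answer in the negative, and in our example the condition fails on a set of
full measure. Let $n$ be sufficiently large, let $N>n$ and let
$\delta\in(0,1)$. In Theorem~\ref{thm:main} we construct a H\"older continuous
metric on $S^n$ which is conformal and $e^\delta$-bi-Lipschitz to the round
one. With a suitable measure it is an $\RCD(n-1-\delta,N)$ space, and it is a
limit of smooth metrics on $S^n\times S^2$ with $\Ric\ge n-1-\delta$. All its
tangent spaces are Euclidean. Nevertheless, at almost every point there is a
dense set of directions each of which is the initial velocity of uncountably
many minimizing geodesics, pairwise disjoint apart from their origin. The
twist condition fails at the same points. The example has two limitations: the
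dimension given by the proof is extremely large, and the space is collapsed,
although $N-n$ is as small as we wish.

Isolated failures of uniqueness for the geodesic equation of a rough metric
are classical, see Hartman \cite{Har}. We produce one at a given point $x$ by
placing small bumps of the conformal factor, which we call lenses, along a
half-line from $x$, at distances forming long geometric progressions. A lens
defocuses strongly in one direction and focuses weakly in all the others. In
high dimension this is compatible with the Ricci bound, and the geodesics
through the lenses remain minimizing.

The difficulty is to serve almost all points at once. The lenses must be so
sparse that a typical curve misses them, and yet almost every point needs a
half-line which passes very near the centers of infinitely many of them, at
prescribed distances. Each lens must therefore be shared by a great number of
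points. This is a problem of Nikodym type \cite{Nik}, and we solve it by
reversing digits. If $\xi^*$ is obtained by writing a block of digits of $\xi$
backwards in base $16$, then in the absence of carries $\xi+16^{-j}\xi^*$ is a
palindrome for \emph{every} $j$. Hence the lines with intercept $\xi$ and
slope $\xi^*$ pass through a very small set at each of the times $16^{-j}$.

Digit constructions are traditional in Kakeya problems, see \cite{Kah,KT}. The
conformal change with a weight which we use to control the curvature is the
time change of Sturm \cite{St18} and Han and Sturm \cite{HS}. Collapsing
spheres were used by Hupp, Naber and Wang \cite{HNW} to insert a dense family
of small modifications while keeping a lower Ricci bound.

Section~\ref{sec:ricci} contains the definitions and the curvature
computation. In Section~\ref{sec:lenses} we study the geodesics from one
point, and in Section~\ref{sec:main} we place the lenses and prove the
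theorem.

\section{Non-branching and Ricci curvature}\label{sec:ricci}

By a geodesic we always mean a length minimizing curve, parametrized with
constant speed when the parametrization matters. We shall use the pointwise
form of \cite[Definition~2.2]{AR}.

\begin{definition}
A geodesic metric space $(X,d)$ is \emph{strongly non-branching at} $x\in X$
if \eqref{eq:snb} holds for all geodesics $\gamma,\gamma'\colon[0,1]\to X$
such that $\gamma_0=\gamma_0'=x$ and $\gamma_1\notin\{x,\gamma'_1\}$.
\end{definition}

An $\RCD(K,N)$ space is a metric measure space which satisfies the
curvature-dimension condition $\mathrm{CD}(K,N)$ and has quadratic Cheeger
energy. Only two facts about this class are needed, see \cite{LV,St06,AGS}.
First, if $(M,g)$ is a smooth closed $n$-manifold, $f$ is smooth, $N>n$ and
\[
 \Ric_N:=\Ric_g+\nabla_g^2f-\frac{df\otimes df}{N-n}\ge Kg,
\]
then $(M,d_g,e^{-f}\vol_g)$ is an $\RCD(K,N)$ space. Second, a compact
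measured Gromov--Hausdorff limit of compact $\RCD(K,N)$ spaces is an
$\RCD(K,N)$ space.

Let $g_0$ be the round metric on $S^n$, $n\ge3$, and let $\Delta_0$ and
$\vol_0$ be its Laplacian and volume measure. The condition $\RCD(K,N)$
becomes weaker as $N$ increases, so we assume throughout that $n<N\le n+2$,
and we set
\[
 A=\frac{(n-2)(N-2)}{N-n}.
\]
To a continuous function $V\colon S^n\to[0,\infty)$ we associate
\[
 u_V=\frac1A\log(1+AV),\qquad g_V=e^{2u_V}g_0,\qquad m_V=e^{2u_V}\vol_0,
\]
and the length distance $d_V$ of $g_V$. Observe that $0\le u_V\le V$ and that
$d_V$ increases with $V$. The next statement combines the time change formula
of \cite{St18,HS} with the warped product construction of \cite{Lott}.

\begin{proposition}\label{prop:ricci}
Let $\eta\in(0,1)$ and $K=(n-1-\eta)e^{-2\eta}$. Suppose that $V$ is a uniform
limit of smooth functions $W$ satisfying $0\le W\le\eta$ and
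$\Delta_0W\le\eta$. Then $(S^n,d_V,m_V)$ is an $\RCD(K,N)$ space. With
normalized measures, it is also a measured Gromov--Hausdorff limit of smooth
Riemannian metrics on $S^n\times S^2$ with $\Ric\ge K$.
\end{proposition}

\begin{proof}
Uniform convergence of the functions implies measured Gromov--Hausdorff
convergence of the spaces, so we may assume that $V$ itself is one of the
functions $W$. Write $u=u_V$, $g=g_V$ and $f=(n-2)u$, so that
$m_V=e^{-f}\vol_g$. With the right-hand sides computed in $g_0$, we have
\begin{align*}
 \Ric_g&=(n-1)g_0-(n-2)(\nabla^2u-du\otimes du)
   -\bigl(\Delta_0u+(n-2)|du|^2\bigr)g_0,\\
 \nabla_g^2u&=\nabla^2u-2\,du\otimes du+|du|^2g_0 .
\end{align*}
The Hessians cancel in $\Ric_N$, and we are left with
\[
 \Ric_N=(n-1-\Delta_0u)g_0-A\,du\otimes du
 \ge\Bigl(n-1-\frac{\Delta_0V}{1+AV}\Bigr)g_0\ge Kg .
\]
Now consider $g+\tau^2e^{-f}g_{S^2}$ on $S^n\times S^2$. Its Ricci tensor has
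no mixed terms, equals $\Ric_{n+2}\ge\Ric_N$ on horizontal vectors, and equals
$\tau^{-2}e^f+O(1)$ on vertical unit vectors. For small $\tau$ it is therefore
at least $K$. As $\tau\downarrow0$ the fibres shrink to points, while the
volume measure projects to a multiple of $m_V$.
\end{proof}

From now on we work in stereographic coordinates, possibly composed with a
rigid motion of $\R^n$. Norms, gradients, Hessians and $\Delta$ are Euclidean
unless stated otherwise. In these coordinates $g_0$ is $e^{2U_0}$ times the
Euclidean metric, where $U_0$ is $\log(2/(1+|x|^2))$ up to the rigid motion.
In particular $|\nabla U_0|\le1$ and $|\nabla^2U_0|\le2$ everywhere.

\section{Geodesics through lenses}\label{sec:lenses}

We write the points of $\R^n$ as
$x=(x^t,x^z,x^y)\in\R\times\R\times\R^{n-2}$, and we call the three groups of
coordinates $t$, $z$ and $y$. The construction proceeds by generations
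$i=1,2,\dots$, with the scales
\[
 k_i=40^i,\qquad \eps_i=16^{-k_i},\qquad r_i=\eps_i^{4000},\qquad
 D_i=\eps_i^{37}r_i,\qquad R_i=\eps_i^{36}r_i,
\]
and
\[
 \rho_{ij}=16^{-j}r_i,\qquad 1\le j\le k_i .
\]
Thus $\eps_{i+1}=\eps_i^{40}$ and $\eps_ir_i\le\rho_{ij}\le r_i/16$. We have
not tried to optimize any of the numbers. The letter $C$ denotes constants
depending only on $n$ and $A$, and a generation is \emph{large} if it exceeds
a threshold depending only on $n$ and $A$.

The shape of a lens is fixed by the following choices, none of which depends
on $n$ or $A$. Put $\alpha=5000$ and $\Lambda=4\cdot16^{1600}$. Take a smooth
nonincreasing function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on
$[1,\infty)$, and let $G_i(s)=s^{-\alpha}\chi(\eps_i^2s)$. Choose
$\kappa\in(0,1)$ such that
\begin{equation}\label{eq:kappa}
 4\kappa\bigl(|G_i'(s)|+s|G_i''(s)|\bigr)\le10^{-3}s^{-\alpha-1}
 \qquad\text{for all $s\ge1$ and all $i$,}
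\end{equation}
and then $B$ such that $\kappa B\alpha5^{-\alpha-1}\ge\Lambda$. Finally choose
a small $z_*\in(0,1)$ and a smooth odd function $\vartheta$ supported in
$[-1,1]$ with
\[
 0\le\vartheta\le1\ \text{ on }[0,1],\qquad \vartheta'\ge-2,\qquad
 \vartheta(s)=(B+2)s\ \text{ for }|s|\le z_* .
\]
Let $n_0$ be an integer larger than $\max\vartheta'+4\alpha+5$. For the rest
of the paper $n\ge n_0$, and
\[
 Q(x)=1+|x|^2+\int_{|x^z|}^\infty\vartheta(s)\,ds .
\]

\begin{definition}
The \emph{lens} of type $(i,j)$ with center $c\in\R^n$ is the smooth function
\[
 \lambda(x)=\frac{\kappa D_i}{\rho_{ij}}\,
 G_i\Bigl(Q\Bigl(\frac{x-c}{D_i}\Bigr)\Bigr).
\]
Its \emph{slab} is the interval $[c^t-R_i,c^t+R_i]$. Its \emph{profile} is the
function $\psi$ which vanishes outside the slab and is given on the slab by
\[
 \psi(t)=\frac1{\rho_{ij}D_i}\Bigl(1+\frac{(t-c^t)^2}{D_i^2}\Bigr)^{-1}.
\]
\end{definition}

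Note that $\int\psi\le\pi/\rho_{ij}$. Note also that rotations of the $(t,y)$
variables send lenses to lenses of the same type.

\begin{lemma}\label{lem:lens}
For large $i$ a lens of type $(i,j)$ has the following properties, where
$\psi$ is evaluated at $x^t$.
\begin{enumerate}
\item[(i)] It vanishes outside $B(c,R_i)$, and it satisfies
$0\le\lambda\le\eps_i^{36}$ and $\Delta\lambda+n|\nabla\lambda|\le\eps_i$.
\item[(ii)] We have $|\nabla\lambda|\le D_i\psi$,
$|\nabla_y\lambda|\le10^{-3}\psi\,|x^y-c^y|$ and
$-10^{-3}\psi\le\nabla^2\lambda\le C\psi$.
\item[(iii)] In the region $|x^z-c^z|\le z_*D_i$, $|x^y-c^y|\le D_i$ we have
$\partial_z\lambda=b(x)(x^z-c^z)$, where $b$ is smooth, $0\le b\le C\psi$, and
$b\ge\Lambda/(\rho_{ij}D_i)$ if $|x^t-c^t|\le D_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the indices. The choice of $\vartheta$ gives $Q\ge1+|x|^2$,
$|\nabla Q|^2\le4Q$, $\nabla^2Q\le4$ and $\Delta Q=2n-\vartheta'$. Moreover
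$G'\le0$ and
\[
 \nabla\lambda=\frac\kappa\rho\,G'\nabla Q,\qquad
 \nabla^2\lambda=\frac{\kappa}{\rho D}
 \bigl(G'\nabla^2Q+G''\nabla Q\otimes\nabla Q\bigr).
\]
Together with \eqref{eq:kappa} this proves (ii). In the region of (iii) the
formula holds with $b=\kappa B|G'|/(\rho D)$, and $Q\le5$ if in addition
$|x^t-c^t|\le D$. So (iii) follows from the choice of $B$.

In (i) only the last inequality needs a proof. Where $Q\le\eps^{-2}/2$ we have
$G=Q^{-\alpha}$ and $nD|\nabla Q|\le2nR\le1$, whence
\[
 \Delta\lambda+n|\nabla\lambda|\le\frac{\kappa\alpha}{\rho D}\,Q^{-\alpha-1}
 \bigl(-2n+\vartheta'+4(\alpha+1)+1\bigr)\le0 .
\]
Elsewhere the left-hand side is at most
$C\eps^{2\alpha}/(\rho D)\le C\eps^{10000-8038}\le\eps$.
\end{proof}

\begin{definition}
A \emph{chain} starting from generation $I$ consists of one lens
$\lambda_{ij}$ of each type $(i,j)$ with $i\ge I$, the centers being subject
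to
\begin{equation}\label{eq:chain}
 |c_{ij}^t-\rho_{ij}|\le\frac{\rho_{ij}}{10},\qquad
 |c_{ij}^z|\le r_i^2,\qquad |c_{ij}^y|\le n\eps_i^{40}r_i .
\end{equation}
\end{definition}

For the rest of this section we fix a chain with $I$ large, we put $T=r_I$,
and we fix a \emph{background} $W\in C_c^\infty(\R^n)$ such that
\begin{equation}\label{eq:background}
 0\le W\le\frac1{2A},\qquad |\nabla W|+|\nabla^2W|\le T^{-1/2}.
\end{equation}
We write $o(1)$ for quantities which tend to zero as $I\to\infty$, uniformly
in all the data other than $n$ and $A$. Set
\[
 \widehat V=W+\sum_{i,j}\lambda_{ij},\qquad
 U=U_0+\frac1A\log(1+A\widehat V).
\]
The slab of $\lambda_{ij}$ lies in $[0.8\rho_{ij},1.2\rho_{ij}]$, so the slabs
are pairwise disjoint. The function $U$ is continuous, it is smooth away from
the origin, and $g_{\widehat V}$ is $e^{2U}$ times the Euclidean metric.
Denoting the profiles by $\psi_{ij}$, we introduce
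\[
 \Psi=\sum_{i,j}\psi_{ij},\qquad E=2T^{-1/2}+\sum_{i,j}D_i\psi_{ij}.
\]
Since $D_i/\rho_{ij}\le\eps_i^{36}$, we have
\begin{equation}\label{eq:E}
 \int_{-3T}^{3T}E=o(1),\qquad E^2\le8T^{-1}+o(1)\Psi .
\end{equation}
Lemma~\ref{lem:lens}(ii) then gives, with $E$ and $\Psi$ evaluated at $x^t$,
\begin{equation}\label{eq:U}
 |\nabla U|\le E,\qquad
 -CT^{-1}-\frac{\Psi}{500}\le\nabla^2U\le C(T^{-1}+\Psi).
\end{equation}
The length of the graph of a function $Y=(z,y)\colon[0,T]\to\R^{n-1}$ is
\[
 \mathcal L(Y)=\int_0^Te^{U(t,Y)}\sqrt{1+|Y'|^2}\,dt,
\]
and the Euler--Lagrange equation of this functional is
\begin{equation}\label{eq:ode}
 Y''=(1+|Y'|^2)\bigl(\nabla_YU-Y'\,\partial_tU\bigr).
\end{equation}

\begin{definition}
A \emph{ray} with parameter $\sigma\in[0,1]$ is a function
$Y=(z,y)\in C^1([0,T];\R^{n-1})$ which solves \eqref{eq:ode} on $(0,T]$ and
satisfies
\[
 Y(0)=0,\qquad z(T)=\sigma\eps_I^{40}T,\qquad
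 |Y'|\le\eps_i^{38}\ \text{ on $[0,r_i]$ for all $i\ge I$.}
\]
\end{definition}

In particular $Y'(0)=0$, so that all rays are tangent to each other at the
origin.

\begin{proposition}\label{prop:rays}
If $I$ is large, there is a ray with parameter $\sigma$ for every
$\sigma\in[0,1]$.
\end{proposition}

\begin{proof}
We solve an initial value problem for $y$ and a boundary value problem for
$z$. Fix $J\ge I$ and discard for the moment the lenses of the generations
$i>J$. Then $U$ is smooth, and \eqref{eq:E} and \eqref{eq:U} still hold. For
$t\in[0,T]$ let $i$ be the largest index in $\{I,\dots,J\}$ with $t\le r_i$,
and set
\[
 w(t)=\eps_i^{38}\max\{t/r_i,\eps_i\}^{1/2}.
\]
The function $w$ is nondecreasing, and $\eps_i^{38.5}\le w(t)\le\eps_i^{38}$.
Consider the closed convex set
\[
 \mathcal K=\{Y\in C^1([0,T];\R^{n-1}):\ Y(0)=0,\ |Y'|\le w\}.
\]
Given $\bar Y=(\bar z,\bar y)\in\mathcal K$ we shall define
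$Y=(z,y)\in\mathcal K$. All functions on $\R^n$ are evaluated along the graph
of $\bar Y$, and $\Omega=1+|\bar Y'|^2$. On $[0,r_i]$ we have
$|\bar Y(t)|\le tw(t)\le\eps_iD_i$. By \eqref{eq:chain} the graph therefore
crosses every slab inside the region of Lemma~\ref{lem:lens}(iii).

\smallskip
\emph{Step 1: the focusing directions.} Define $y$ by
\[
 y''=\Omega(\nabla_yU-\bar y'\,\partial_tU),\qquad y(0)=y'(0)=0 .
\]
Let $t$ and $i$ be as in the definition of $w$. By Lemma~\ref{lem:lens}(ii),
\[
 |y'(t)|\le2\int_0^t\Bigl(2T^{-1/2}+w(s)E(s)
 +10^{-3}\sum_{i'\ge i}\sum_j\psi_{i'j}(s)\bigl(sw(s)+|c^y_{i'j}|\bigr)\Bigr)ds .
\]
The first two terms contribute at most $4r_i^{1/2}+o(1)w(t)=o(1)w(t)$. The
terms containing $c^y_{i'j}$ and the terms with $i'>i$ contribute at most
\[
 C\sum_{i'\ge i}k_{i'}\eps_{i'}^{39}+C\sum_{i'>i}k_{i'}\eps_{i'}^{38}=o(1)w(t).
\]
A slab of generation $i$ which meets $[0,t]$ has $\rho_{ij}\le2t$. Summing a
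geometric series of ratio $1/4$, we bound the remaining terms by
\[
 2\cdot10^{-3}\sum_{j:\,\rho_{ij}\le2t}2\pi\,\eps_i^{38}
 \Bigl(\frac{2\rho_{ij}}{r_i}\Bigr)^{1/2}\le12\pi\cdot10^{-3}\,w(t).
\]
Hence $|y'|\le w/2$.

\smallskip
\emph{Step 2: the defocusing direction.} Let
$h(t)=\exp\int_0^t\Omega\,\partial_tU$, which is $1+o(1)$ by \eqref{eq:E} and
\eqref{eq:U}. With the functions $b_{ij}$ of Lemma~\ref{lem:lens}(iii), taken
to be zero outside the slabs, we can write
\[
 h\Omega\,\partial_zU=a\bar z+f,\qquad\text{where}\quad
 a=\frac{h\Omega}{1+A\widehat V}\sum_{i,j}b_{ij}
\]
and $|f|\le CT^{-1/2}+C\sum_{i,j}r_i^2\psi_{ij}$. Thus
\begin{equation}\label{eq:af}
 0\le a\le C\Psi,\qquad
 \int_{\text{slab of }\lambda_{ij}}a\ge\frac\Lambda{\rho_{ij}},\qquad
 \int_0^{r_i}|f|\le Cr_i^{1/2}.
\end{equation}
Since $a\ge0$, there is exactly one solution of
\[
 (hz')'=az+f,\qquad z(0)=0,\qquad z(T)=\sigma\eps_I^{40}T .
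\]
We claim that for $I\le i\le J$
\begin{equation}\label{eq:z}
 |z(r_i)|\le\eps_i^{40}r_i\qquad\text{and}\qquad
 |z(t)|\le9\eps_i^{40}t\quad\text{on }[0,r_i].
\end{equation}
The first inequality holds for $i=I$. Assume it for some $i$, and write
$z=z(r_i)\phi+z_0$ on $[0,r_i]$, where
\[
 (h\phi')'=a\phi,\qquad\phi(0)=0,\qquad\phi(r_i)=1,
\]
and $z_0$ vanishes at both endpoints. By the maximum principle, the Dirichlet
Green function of $-(hz')'+az$ is nonnegative and bounded by the one for
$a=0$. The value of the latter at $(t,s)$ is at most $\int_0^th^{-1}\le2t$.
Therefore $|z_0(t)|\le Cr_i^{1/2}t$.

The function $h\phi'$ is positive and nondecreasing. It is constant on
$[r_i/2,r_i]$, which meets no slab, and so it is at most $4/r_i$. Consequently
$0\le\phi(t)\le8t/r_i$, and the second inequality in \eqref{eq:z} follows.

Next let $p_-$ and $p_+$ be the values of $h\phi'$ at the left and right ends
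of the slab of $\lambda_{ij}$. We have $h\phi'=p_-$ on
$[\rho_{ij}/4,3\rho_{ij}/4]$, so that $\phi\ge p_-\rho_{ij}/4$ on the slab. By
\eqref{eq:af},
\[
 p_+\ge\frac\Lambda4\,p_-=16^{1600}p_- .
\]
Applying this to all the $k_i$ slabs of generation $i$ we find
$h\phi'\le4\eps_i^{1600}/r_i$ on $[0,r_{i+1}]$. Hence
\[
 \frac{|z(r_{i+1})|}{r_{i+1}}\le8\eps_i^{1640}+C\eps_i^{2000}
 \le\eps_i^{1600}=\eps_{i+1}^{40},
\]
and \eqref{eq:z} follows by induction.

From \eqref{eq:z} we get $|z'(0)|\le9\eps_J^{40}$. Integrating the equation,
with $t$ and $i$ as in the definition of $w$, we conclude that
\[
 |z'(t)|\le C\sum_{i'\ge i}k_{i'}\eps_{i'}^{40}+Cr_i^{1/2}\le\frac{w(t)}2 .
\]

\smallskip
\emph{Step 3: conclusion.} The map $\bar Y\mapsto Y$ sends $\mathcal K$
continuously into itself, and its image is bounded in $C^2$. By Schauder's
theorem it has a fixed point $Y_J$, which solves \eqref{eq:ode} for the
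truncated chain. For $J\ge i$ we have $|Y_J'|\le\eps_i^{38}$ on $[0,r_i]$,
while on $[r_i,T]$ the equation does not depend on $J$. A subsequence of
$(Y_J)$ thus converges in $C^1([0,T])$, and its limit is a ray.
\end{proof}

The focusing is weak enough for rays to be minimizing. This remains true if
the metric is increased away from the ray, which will allow us to add the
lenses needed by the other points.

\begin{proposition}\label{prop:minimal}
Let $I$ be large and let $\Gamma$ be the graph of a ray. Let $V\ge\widehat V$
be a continuous function on $S^n$ with $V=\widehat V$ on $\Gamma$, and let
$q\in\Gamma\setminus\{0\}$. Then the arc of $\Gamma$ from $0$ to $q$ is the
only $d_V$-geodesic between these points. Moreover $d_V(\cdot,q)$ is
differentiable at $0$, with differential $-e^{U(0)}dt$.
\end{proposition}

\begin{proof}
Let $Y$ be the ray and $\nu=e^{U(0)}$. Replacing $\widehat V$ by $V$ shortens
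no curve and does not change lengths along $\Gamma$. So it suffices to prove
the first claim for $V=\widehat V$, and we may take $q=(T,Y(T))$.

Let $\gamma$ be a geodesic from $0$ to $q$. It is smooth except possibly at
its initial point. The oscillation of $U$ on $B(0,3T)$ is $o(1)$, so a
comparison with $\Gamma$ shows that $\gamma$ stays in this ball and has
Euclidean length $(1+o(1))T$. At some point, then, its angle with the positive
$t$-axis is $o(1)$. The Euclidean curvature of $\gamma$ is at most
$|\nabla U|\le E$. An arc on which the angle is at most $\pi/3$ is a graph
over an interval, and along it the angle varies by at most twice the integral
of $E$ over that interval. By \eqref{eq:E} and continuity, the whole of
$\gamma$ is the graph of a Lipschitz function $Y+\zeta$, with
$\zeta(0)=\zeta(T)=0$ and $|\zeta'|=o(1)$.

Set $Z(t)=\int_0^t|\zeta'|$. The intervals $[2\rho_{ij},4\rho_{ij}]$ are
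disjoint, so Hardy's inequality yields
\begin{equation}\label{eq:hardy}
 \int_0^T\Psi|\zeta|^2\le\pi\sum_{i,j}\frac{Z(2\rho_{ij})^2}{\rho_{ij}}
 \le4\pi\int_0^T\frac{Z^2}{t^2}\le16\pi\int_0^T|\zeta'|^2 .
\end{equation}
By \eqref{eq:E}, \eqref{eq:U} and \eqref{eq:hardy} we may differentiate
$\theta\mapsto\mathcal L(Y+\theta\zeta)$ twice under the integral sign for
$\theta\in[0,1]$. The first derivative vanishes at $\theta=0$, by
\eqref{eq:ode} and an integration by parts. With $P=Y'+\theta\zeta'$ and
$S=\sqrt{1+|P|^2}$, the integrand of the second derivative is
\[
 e^U\Bigl(S\,\nabla_Y^2U(\zeta,\zeta)
 +S\Bigl(\nabla_YU\cdot\zeta+\frac{P\cdot\zeta'}{S^2}\Bigr)^2
 +\frac{|\zeta'|^2}S-\frac{2(P\cdot\zeta')^2}{S^3}\Bigr).
\]
Since $|P|=o(1)$, we obtain
\begin{align*}
 \frac{d^2}{d\theta^2}\mathcal L(Y+\theta\zeta)
 &\ge\nu\int_0^T\Bigl(\frac12|\zeta'|^2
   -\Bigl(\frac CT+\frac\Psi{250}\Bigr)|\zeta|^2\Bigr)\\
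 &\ge\nu\Bigl(\frac12-CT-\frac{16\pi}{250}\Bigr)\int_0^T|\zeta'|^2
 \ge\frac\nu4\int_0^T|\zeta'|^2 .
\end{align*}
As $\gamma$ is minimizing, $\zeta=0$. This proves the first claim.

For the second claim $I$ is fixed, $q\in\Gamma\setminus\{0\}$ is arbitrary,
and $o(|x|)$ refers to the limit $x\to0$. Both metrics are continuous and they
agree at the origin. Hence $d_V(x',x'')/|x'-x''|$ and
$d_{\widehat V}(x',x'')/|x'-x''|$ tend to $\nu$ as the distinct points
$x',x''$ tend to $0$. Fix $M>1$ and take $p\in\Gamma$ with $|p|=M|x|$. Since
$\Gamma$ is tangent to the $t$-axis,
\begin{align*}
 d_V(x,q)-d_V(0,q)&\le d_V(x,p)-d_V(0,p)=\nu(|p-x|-|p|)+o(|x|)\\
 &\le-\nu x^t+\frac{\nu|x|}M+o(|x|).
\end{align*}

It is enough to prove the opposite inequality for $d=d_{\widehat V}$, because
$d_V\ge d$ and $d_V(0,q)=d(0,q)$. Let $\gamma^x$ be a $d$-geodesic from $x$ to
$q$. If it passes through the origin, then $d(x,q)-d(0,q)=\nu|x|+o(|x|)$,
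which suffices. Otherwise it is smooth. By the first claim and compactness,
$\gamma^x$ converges to the arc of $\Gamma$ as $x\to0$, and the convergence is
$C^1$ away from the origin, where the metric is smooth. Fix a small
$\tau\in(0,q^t)$ and follow $\gamma^x$ backwards from the level $t=\tau$. For
$x$ close to $0$, the curvature bound used above shows that on this part of
$\gamma^x$ the angle with the positive $t$-axis is at most
\[
 \theta_\tau=|Y'(\tau)|+\tau+2\int_{-\tau}^\tau E .
\]
Choosing $p$ on this part with $|p-x|=M|x|$, we get
\begin{align*}
 d(x,q)-d(0,q)&\ge d(x,p)-d(0,p)=\nu(|p-x|-|p|)+o(|x|)\\
 &\ge-\nu x^t-\nu\Bigl(\theta_\tau+\frac1M\Bigr)|x|+o(|x|).
\end{align*}
It remains to let $\tau\downarrow0$ and $M\to\infty$.
\end{proof}

\begin{remark}\label{rem:disjoint}
The graphs of two rays with different parameters meet only at the origin.
Indeed, if they had another common point, they would agree up to that point by
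Proposition~\ref{prop:minimal} with $V=\widehat V$. They would then agree
everywhere, since \eqref{eq:ode} has smooth coefficients for $t>0$.
\end{remark}

\section{Tangent geodesics from almost every point}\label{sec:main}

We first describe a sparse collection of lenses which contains a chain for
every point of $\R^n$. We then show that most rays of these chains meet no
other lens of the relevant generations.

\subsection{Palindromes and the positions of the lenses}\label{sub:pal}

Fix a generation $i$ and put $L=39k_i$, so that $16^{-L}=\eps_i^{39}$. Define
\[
 \mathcal C_i=\Bigl\{\sum_{s=1}^L\xi_s16^{-s}:\xi_s\in\{0,\dots,7\}\Bigr\},
 \qquad
 \mathcal A_i=\Bigl\{\sum_{s=1}^La_s16^{-s}:a_s\in\{0,8\}\Bigr\}.
\]
Every integer multiple of $16^{-L}$ can be written in exactly one way as
$a+\xi$ with $a\in\Z+\mathcal A_i$ and $\xi\in\mathcal C_i$. We have
$\#\mathcal A_i=2^L\le\eps_i^{-10}$. The \emph{reverse} of
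$\xi\in\mathcal C_i$ is the number $\xi^*=\sum_{s=1}^L\xi_{L+1-s}16^{-s}$.
Vectors are reversed componentwise.

\begin{lemma}\label{lem:pal}
For $1\le j\le k_i$ the set
\[
 \mathcal P_{ij}=\{\xi+16^{-j}\xi^*:\xi\in\mathcal C_i\}\subset[0,1)
\]
has at most $\eps_i^{-20}$ elements, and any two of them differ by at least
$\eps_i^{20}/15$.
\end{lemma}

\begin{proof}
Put $\xi_s=0$ for $s>L$. Then
\[
 \xi+16^{-j}\xi^*=\sum_{s=1}^{L+j}(\xi_s+\xi_{L+j+1-s})16^{-s}.
\]
The coefficients are at most $14$ and form a palindrome of length
$L+j\le40k_i$. They are thus determined by the first $20k_i$ of them, which
gives the count. Two different elements first differ at a place $s\le20k_i$,
and their distance is at least $16^{-s}(1-14/15)$.
\end{proof}

Let $i_*$ be a large generation, to be specified in the proof of the theorem.
Choose a sequence, indexed by $l\ge i_*$, of orthonormal linear coordinate
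systems $(t,z,y)$ on $\R^n$ whose positive $t$-directions are dense in the
unit sphere. We call them \emph{frames}. The following construction is carried
out in the frame $l$, for all generations $i\ge l$.

Partition $\R^n$ into the half-open boxes of the grid with step $r_i^2$ in $t$
and in $z$, and with step $\eps_i^{40}r_i$ in each of the $y$ variables. We
call these boxes \emph{cells}. The lower corner of a cell has a unique
expression
\[
 \bigl(t_0,\,z_0,\,\eps_ir_i(a+\xi)\bigr),\qquad
 t_0,z_0\in r_i^2\Z,\quad a\in(\Z+\mathcal A_i)^{n-2},\quad
 \xi\in\mathcal C_i^{n-2}.
\]
For $x$ in this cell we set $\xi^{(i)}(x)=\xi$, and we call
$F_i(x)=(l,i,t_0,z_0,a)$ the \emph{class} of $x$. The point
$(t_0,z_0,\eps_ir_ia)$ is the \emph{base point} of the class.

To each class $F$, of every frame and generation, we attach a random vector
$\omega_F$. These vectors are independent and uniformly distributed in
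$[0,1]^{n-2}$. The slopes assigned to a point $x$ are
\[
 v_i(x)=\sum_{i'=l}^i\eps_{i'}\bigl(\xi^{(i')}(x)^*+\omega_{F_{i'}(x)}\bigr),
 \qquad v(x)=\lim_{i\to\infty}v_i(x),
\]
with $v_{l-1}=0$. They satisfy
\begin{equation}\label{eq:v}
 |v_i|\le3\sqrt n\,\eps_l,\qquad |v-v_i|\le3\sqrt n\,\eps_i^{40}.
\end{equation}
The points of a class $F$ of generation $i>l$ lie in one box of the grid with
steps $r_i^2$ and $\eps_ir_i$. All the steps being powers of $16$, this box is
contained in one cell of each earlier generation. So $v_{i-1}$ takes a
constant value $v_{i-1}(F)$ on these points, and this value depends only on
the random vectors of the earlier generations.

If the base point of $F=(l,i,t_0,z_0,a)$ has norm at most $i$, we give $F$ one
lens of type $(i,j)$, in the frame $l$, at each of the centers
\begin{equation}\label{eq:centers}
 \Bigl(t_0+\rho_{ij},\ z_0,\ \eps_ir_i(a+\beta)
 +\rho_{ij}\bigl(v_{i-1}(F)+\eps_i\omega_F\bigr)\Bigr),
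 \qquad 1\le j\le k_i,\quad\beta\in\mathcal P_{ij}^{n-2}.
\end{equation}
Every generation has finitely many lenses. By Lemma~\ref{lem:pal}, two lenses
of the same class with the same $j$ have centers at distance at least
$\eps_i^{21}r_i/15>10R_i$. For different $j$ already the $t$-coordinates of
the centers differ by more than $10R_i$.

Let $x\in\R^n$ and $i\ge\max\{l,|x|+1\}$, and put $\xi=\xi^{(i)}(x)$. We say
that the lens of the class $F_i(x)$ with index $j$ and
$\beta=\xi+16^{-j}\xi^*$ \emph{belongs to} $x$. Since
$\eps_ir_i16^{-j}=\eps_i\rho_{ij}$, its center is
\[
 c_{ij}=\bigl(t_0,z_0,\eps_ir_i(a+\xi)\bigr)+\rho_{ij}\bigl(1,0,v_i(x)\bigr).
\]
The first summand is the corner of the cell of $x$. By \eqref{eq:v},
\begin{equation}\label{eq:aligned}
 \bigl|c_{ij}-x-\rho_{ij}(1,0,v(x))\bigr|\le n\eps_i^{40}r_i,
 \qquad|c_{ij}^z-x^z|\le r_i^2 .
\end{equation}
Now move the origin to $x$, and rotate the $(t,y)$ variables so that
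$(1,0,v(x))$ points along the positive $t$-axis. We choose the rotation
continuously in $v(x)$ and call the resulting coordinates \emph{adapted} to
$x$. If $i_*$ is large, \eqref{eq:v} and \eqref{eq:aligned} imply
\eqref{eq:chain}. Thus for every $I\ge\max\{l,|x|+1\}$ the lenses of frame $l$
and of generation at least $I$ which belong to $x$ form a chain in the adapted
coordinates.

\subsection{Failure of strong non-branching}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is $n_0$ with the following property. For all $n\ge n_0$, $N>n$ and
$\delta\in(0,1)$ there is a H\"older continuous function
$u\colon S^n\to[0,\delta]$ such that the length distance $d$ of $g=e^{2u}g_0$
and the measure $m=e^{2u}\vol_0$ satisfy:
\begin{itemize}
\item[(a)] $(S^n,d,m)$ is an $\RCD(n-1-\delta,N)$ space and, with normalized
measures, a measured Gromov--Hausdorff limit of smooth metrics on
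$S^n\times S^2$ with $\Ric\ge n-1-\delta$;
\item[(b)] for $m$-almost every $x$ there is a dense set of $g$-unit vectors
$e\in T_xS^n$, for each of which there are $s_0>0$ and uncountably many unit
speed minimizing geodesics $\gamma\in C^1([0,s_0];S^n)$ with
\[
 \gamma_0=x,\qquad\dot\gamma_0=e,
\]
any two of them meeting only at $x$;
\item[(c)] each of these curves is the only geodesic between its endpoints,
and $d(\cdot,\gamma_{s_0})$ is differentiable at $x$ with $g$-gradient $-e$.
\end{itemize}
In particular, at $m$-almost every $x$ the space is not strongly non-branching
and the map $q\mapsto\nabla_xd^2(x,q)$ is not injective on its domain.
\end{theorem}

\begin{proof}
As before we assume $N\le n+2$. Fix $0<\eta\le\min\{\delta,1/(2A)\}$ such that
$(n-1-\eta)e^{-2\eta}\ge n-1-\delta$. Take $i_*$ so large that all the
preceding statements apply to the generations $i\ge i_*$ and that
$\sum_{i\ge i_*}(i+2)^4\eps_i\le\eta$.

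\smallskip
\emph{Step 1: the metric.} Among the lenses of generation $i$, from all the
frames, delete each one whose center lies within distance $2R_i$ of the center
of another. Let $V_i$ be the sum of the remaining ones, and put
\[
 V=\sum_{i\ge i_*}V_i,\qquad u=u_V .
\]
The summands of $V_i$ have disjoint supports, all contained in $B(0,i+1)$. By
Lemma~\ref{lem:lens} we have $0\le V_i\le\eps_i^{36}$ and
\[
 \Delta_0V_i=e^{-2U_0}\bigl(\Delta V_i+(n-2)\nabla U_0\cdot\nabla V_i\bigr)
 \le(i+2)^4\eps_i .
\]
Hence $0\le u\le\delta$, and (a) follows from Proposition~\ref{prop:ricci},
whatever the values of the $\omega_F$. The same lemma gives
\begin{equation}\label{eq:Vi}
 |\nabla V_i|\le\eps_i^{-4001},\qquad|\nabla^2V_i|\le C\eps_i^{-8038}.
\end{equation}
By interpolation the $C^{0,1/200}$ norm of $V_i$ is at most $C\eps_i$, so $u$
is H\"older continuous. We show that (b) and (c) hold with probability one.

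\smallskip
\emph{Step 2: the candidate geodesics.} Fix a frame $l$, a point $x\in\R^n$
and $I\ge\max\{l,|x|+1\}$. Since $r_I^{-1/2}=\eps_{I-1}^{-80000}$, the bounds
\eqref{eq:Vi} show that $W=\sum_{i_*\le i<I}V_i$ satisfies
\eqref{eq:background}. Let $\widehat V$ be the sum of $W$ and of the chain of
all the lenses of frame $l$ and generation $i\ge I$ which belong to $x$,
whether or not they were deleted. For $\sigma\in[0,1]$ let $\Gamma_\sigma$ be
the graph, in the adapted coordinates, of a ray with parameter $\sigma$.

Call a class of generation $i\ge I$, in any frame, \emph{foreign} if it is not
the class $F_i(x)$ of frame $l$. The function $\widehat V$ and the adapted
coordinates do not depend on the vectors $\omega_F$ of the foreign classes. We
can select the rays so that the same is true of $\Gamma_\sigma$, and so that
$\Gamma_\sigma$ is a Borel function of $x$, $\sigma$ and the remaining random
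vectors. Indeed, being a ray is a Borel condition on these variables and on
$Y\in C^1([0,r_I];\R^{n-1})$. Its sections are nonempty by
Proposition~\ref{prop:rays}, and compact by the argument at the end of the
proof of that proposition. A Borel set with compact sections in a product of
Polish spaces has a Borel uniformization \cite[Theorem~18.18]{Kec}.

We say that $\sigma$ is \emph{clean} if, for every $i\ge I$, the curve
$\Gamma_\sigma$ has distance greater than $4R_i$ from the centers of all the
lenses of the foreign classes of generation $i$, deleted or not. We claim that
\begin{equation}\label{eq:clean}
 V\ge\widehat V\ \text{ on }S^n\quad\text{and}\quad
 V=\widehat V\ \text{ on }\Gamma_\sigma\qquad\text{if $\sigma$ is clean.}
\end{equation}
The curve passes within $R_i$ of each center $c_{ij}$ of the chain. Thus
$c_{ij}$ is more than $3R_i$ away from the foreign centers of generation $i$,
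and we know that it is more than $10R_i$ away from the other centers of its
own class. So no lens of the chain was deleted, and $V\ge\widehat V$.

The foreign lenses vanish on $\Gamma_\sigma$. Consider finally a lens of type
$(i,j)$ of the class $F_i(x)$ which is not in the chain. In the frame $l$ its
center has the same $t$-coordinate as $c_{ij}$, and $\Gamma_\sigma$ is a graph
with slope at most $1$. The points of $\Gamma_\sigma$ whose $t$-coordinate is
within $R_i$ of this value therefore lie in $B(c_{ij},4R_i)$, where that lens
vanishes. This proves \eqref{eq:clean}.

\smallskip
\emph{Step 3: most parameters are clean.} Fix $\sigma$ and $i\ge I$. Choose,
in a Borel way, at most $R_i^{-1}$ points on $\Gamma_\sigma$ such that every
point of the curve is within $R_i$ of one of them. Let $p$ be one of the
chosen points. We estimate the expected number of foreign centers of
generation $i$ within distance $5R_i$ of $p$.

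By \eqref{eq:centers}, such a center comes from a class whose base point
differs from $p$ by at most $r_i$ in each coordinate of its frame. Call the
foreign classes of generation $i$ with this property \emph{near}. Which
classes are near is determined by $\Gamma_\sigma$. There are at most $i$
frames, at most $9r_i^{-2}$ choices of $(t_0,z_0)$ and at most
$(3\eps_i^{-11})^{n-2}$ choices of $a$. By Lemma~\ref{lem:pal}, the near
classes carry at most
\[
 9ik_ir_i^{-2}\bigl(3\eps_i^{-31}\bigr)^{n-2}
\]
lenses altogether.

Take one lens of a foreign class $F$ and condition on all the random vectors
except $\omega_F$. This fixes $p$ and $v_{i-1}(F)$, and it determines whether
$F$ is near. The $y$-component of the center is uniformly distributed in a
cube of side $\eps_i\rho_{ij}\ge\eps_i^2r_i$. So the conditional probability
that the center lies within $5R_i$ of $p$ is zero if $F$ is not near, and is
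otherwise at most
\[
 \Bigl(\frac{10R_i}{\eps_i^2r_i}\Bigr)^{n-2}=\bigl(10\eps_i^{34}\bigr)^{n-2}.
\]
We sum over the lenses and over the points $p$. The probability that
$\Gamma_\sigma$ comes within $4R_i$ of a foreign center of generation $i$ is
at most
\[
 9ik_i\,r_i^{-2}R_i^{-1}\bigl(30\eps_i^3\bigr)^{n-2}
 =9ik_i\,\eps_i^{-12036}\bigl(30\eps_i^3\bigr)^{n-2}\le\eps_i,
\]
because $n\ge n_0>20000$. Hence $\sigma$ fails to be clean with probability at
most $2\eps_I$. By Fubini's theorem and Markov's inequality, with probability
at least $1-4\eps_I$ the clean parameters form a subset of $[0,1]$ of measure
at least $1/2$.

\smallskip
\emph{Step 4: conclusion.} Since $I$ can be taken arbitrarily large, for each
fixed $x$ the following holds almost surely: for every frame $l$ there is an
$I$ for which uncountably many parameters are clean. By Fubini's theorem
again, almost every choice of the vectors $\omega_F$ has this property at
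almost every $x$. Fix such a choice, such a point $x$, a frame $l$ and a
corresponding $I$.

By \eqref{eq:clean} and Proposition~\ref{prop:minimal}, the curves
$\Gamma_\sigma$ with $\sigma$ clean are geodesics of $d=d_V$. By
Remark~\ref{rem:disjoint} any two of them meet only at $x$. Their lengths are
bounded below by some $s_0>0$. As $g$ is continuous, their unit speed
parametrizations are $C^1$ on $[0,s_0]$, and their common initial velocity $e$
is a positive multiple of the vector $(1,0,v(x))$ of the frame $l$. By
\eqref{eq:v} and the choice of the frames, the vectors $e$ obtained as $l$
varies are dense in the unit sphere of $T_xS^n$. This proves (b), and (c) is
contained in Proposition~\ref{prop:minimal}.

If $\gamma$ and $\gamma'$ are two of these geodesics with the same $e$, then
$d(\gamma_s,\gamma'_s)/s\to0$ as $s\downarrow0$, so \eqref{eq:snb} fails.
Moreover, the squared distances from the distinct points $\gamma_{s_0}$ and
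$\gamma'_{s_0}$ have the same gradient $-2s_0e$ at $x$.
\end{proof}

\begin{remark}
The quotient in \eqref{eq:snb} has limit zero for our geodesics. Thus the
weaker condition considered in \cite[Remark~4.4]{AR}, with an upper limit in
place of the lower one, also fails almost everywhere. Furthermore, the
geodesics in (b) separate immediately. At almost every $x$ there is therefore
no open cone of directions on which one can define a map $\exp_x$ so that
$\gamma_s=\exp_x(s\dot\gamma_0)$, for small $s$, for all the geodesics from
$x$ with initial velocity in the cone.
\end{remark}

The metric $g$ is continuous, so all the tangent spaces of $(S^n,d)$ are
Euclidean and the assumption on tangents in \cite[Theorem~4.3]{AR} holds at
every point. The space is non-branching by \cite{Deng}. By
\cite[Theorem~1.1]{GRS}, the optimal plan for the quadratic cost from any
$\mu\ll m$ to any target is unique and induced by a map. So the Brenier
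theorem holds in this space, although the two criteria recalled in the
introduction are satisfied only on a negligible set of points. We do not claim
that the geodesics constructed here are used by optimal plans starting from
absolutely continuous measures.

The weight plays an essential part in our proof, since it cancels the Hessian
of $u$ in the Ricci tensor, and the constant $A$ blows up as $N\downarrow n$.
The large dimension is used twice: to compensate for the defocusing in
Lemma~\ref{lem:lens}, and to make the gain from Lemma~\ref{lem:pal} prevail in
Step~3. We do not know whether these restrictions are necessary.

\begin{question}
Let $(X,d,m)$ be an $\RCD(K,N)$ space with $N<\infty$.
\begin{enumerate}
\item[(i)] If $m=\mathcal H^N$, is $X$ strongly non-branching at $m$-almost
every point?
\item[(ii)] How small can $N$ be if strong non-branching fails on a set of
positive measure?
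\item[(iii)] Can strong non-branching fail at every point of $X$?
\end{enumerate}
\end{question}

\end{document}
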